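# Multitask diffusion adaptation over networks with mismatched latent subspaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Agents whose tasks share a component in a latent subspace can cooperate by averaging their estimates in that subspace only. This work asks what happens when each agent uses its own, slightly inexact, copy of the subspace. The resulting algorithm turns out to have a *minimum* safe step-size, which we determine exactly. For complex data with unequal cross-covariances, almost every small mismatch of size $\epsilon$ causes divergence at all step-sizes between the orders $\epsilon^3$ and $\epsilon$, on any network with a primitive combination matrix. Even for white inputs, the best achievable mean-square deviation is generically of order $\epsilon^{2/3}$. A local change to the combination step restores the full stability range and, for reversible weights, lowers this floor to order $\epsilon^2$.

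## I. Introduction

Diffusion strategies let networked agents learn from streaming data by alternating local adaptation with neighborhood averaging [2]. In multitask problems, only part of each parameter vector should be averaged. Chen, Richard and Sayed [1] model this part as a vector in a common latent subspace and restrict the averaging to that subspace. For doubly stochastic weights, they prove stability in the mean throughout the step-size range of stand-alone LMS. As usual, a smaller step-size then buys a smaller steady-state error.

This analysis gives every agent the same subspace. In the applications of [1], however, the subspace is an array manifold or is fixed by the orientation of a line of targets. Agents that calibrate such quantities separately will not agree exactly. Is a small disagreement harmless? We show that it is not, and that reducing the step-size is what exposes it.

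Earlier work does not cover this situation. Diffusion with global and local parameters [3] assumes an agreed partition of the coordinates. The general theory of learning under subspace constraints [4], [5] requires combination matrices that fix the constraint subspace exactly from both sides. The analysis in [6] allows errors in the task relations, but these enter through a learned symmetric Laplacian.

The closest work on agent-dependent projections is that of Mou, Liu and Morse [7]. Their convergent solver for linear equations is precisely the combination step studied below, without adaptation. The instability found here comes from the interaction of the two steps. A related sensitivity to small disagreements is known in formation control [8].

The contributions are as follows.

- We compute the exact worst-case convergence factor for a given angle of disagreement, and deduce the minimum safe step-size (Theorem 1 and Corollary 1).
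- We show that instability is generic on a fixed network (Theorem 2). For reversible weights, we classify the input statistics that are immune to it (Theorem 3).
- We prove matching bounds of order $\epsilon^{2/3}$ on the best mean-square deviation (Theorem 4).
- We give a combination step that is stable over the full step-size range. For reversible weights it retains the exact-subspace performance whenever the step-size is much larger than $\epsilon^2$ (Theorem 5).

Section II sets up the model and Section III states the algorithms. Section IV contains the analysis, Section V gives two examples, and Section VI concludes.

**Notation.** The symbols $(\cdot)^*$, $\otimes$ and $\rho(\cdot)$ denote conjugate transposition, the Kronecker product and the spectral radius. The operators $\mathrm{col}\{\cdot\}$ and $\mathrm{diag}\{\cdot\}$ collect one block per agent. Matrix norms are induced norms. For a random sequence, $\|e\|_{\rm ss}=\limsup_n(\mathbb E\|e_n\|^2)^{1/2}$.

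## II. Mismatched subspace estimation over multitask networks

### A. Multitask estimation problem

Each of $N\ge2$ agents observes
$$d_k(n)=x_{k,n}w_k^o+z_k(n),\qquad w_k^o=\Theta u^o+\Theta_\perp\xi_k^o. \tag{1}$$
Here $x_{k,n}$ is a complex $1\times L$ regressor, $[\Theta\ \Theta_\perp]$ is unitary, and $\Theta$ has $M$ columns with $1\le M<L$. Let $P=\Theta\Theta^*$.

**Assumption 1** (Independent data). The regressors are i.i.d. over time and independent across agents. With $R_k=\mathbb E\{x_{k,n}^*x_{k,n}\}$, there are positive constants $\alpha,\beta,\chi$ such that
$$\alpha I\le R_k\le\beta I,\qquad \mathbb E\{\|x_{k,n}\|^2x_{k,n}^*x_{k,n}\}\le\chi R_k .$$
The noises $z_k(n)$ are zero-mean, have variances $\sigma_k^2>0$, and are independent of one another and of the regressors. Initial estimates are deterministic.

We write $R_k^{ij}$ for the blocks of $R_k$ in the basis $[\Theta\ \Theta_\perp]$. In particular, $R_k^{21}=\Theta_\perp^*R_k\Theta$ is the cross-covariance between the node-specific and common parts of the regressor.

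The combination matrix $A=[a_{\ell k}]$ is left-stochastic and irreducible, with Perron vector $p$ satisfying $Ap=p$ and $\sum_kp_k=1$. It is *reversible* if $p_ka_{\ell k}=p_\ell a_{k\ell}$. This includes the uniform and Metropolis rules on undirected graphs.

Block vectors carry the inner product $\langle f,g\rangle=\sum_kp_kf_k^*g_k$ and its norm. If $\|W_{k\ell}\|\le c$ whenever $a_{\ell k}>0$, Jensen's inequality and $Ap=p$ give
$$\Big\|\mathrm{col}\Big\{\sum_\ell a_{\ell k}W_{k\ell}f_\ell\Big\}\Big\|\le c\|f\|. \tag{2}$$
Thus $\mathcal A=A^\top\otimes I_L$ has norm at most one. It is self-adjoint when $A$ is reversible. Put $\mathcal L=I-\mathcal A$.

### B. Agent-specific subspaces

Agent $k$ holds an $L\times M$ matrix $\Theta_k$ with orthonormal columns, and $P_k=\Theta_k\Theta_k^*$. The *disagreement is at most* $\vartheta\in[0,\pi/2)$ if $\|P_k-P_\ell\|\le\sin\vartheta$ whenever $a_{\ell k}>0$.

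For small errors we write
$$\Theta_k=U_k\Theta,\qquad U_k=\exp\big(\epsilon[\Theta_\perp E_k\Theta^*-\Theta E_k^*\Theta_\perp^*]\big),\qquad \|E_k\|\le1. \tag{3}$$
Every subspace within principal angle $\epsilon$ of $\mathrm{span}(\Theta)$ has such a basis. The algorithms below depend only on the subspaces, so this choice of bases costs no generality. We call $E=(E_1,\dots,E_N)$ the *direction* of the mismatch.

We have $\|U_k-I\|\le\epsilon$ and $\|P_k-P\|\le\epsilon$. Expanding the exponential gives, with absolute constants,
$$\begin{aligned}
\Theta_k^*\Theta_\ell&=I+O(\epsilon^2),\\
\Theta_k^*U_\ell\Theta_\perp&=\epsilon(E_k-E_\ell)^*+O(\epsilon^2),\\
\Theta^*(P_k-P)&=\epsilon E_k^*\Theta_\perp^*+O(\epsilon^2).
\end{aligned}\tag{4}$$

The first-order effect of the mismatch is described by the map
$$G\xi=\sum_kp_kE_k^*\Big(\sum_\ell a_{\ell k}\xi_\ell-\xi_k\Big),\qquad \xi=\mathrm{col}\{\xi_k\}. \tag{5}$$
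By irreducibility, the parentheses in (5) all vanish only when the $\xi_k$ are all equal.

## III. Solution algorithms

Both algorithms use the adaptation step
$$\psi_{k,n}=w_{k,n-1}+\mu x_{k,n}^*[d_k(n)-x_{k,n}w_{k,n-1}]. \tag{6}$$

### A. Projected combination

The first is Algorithm 1 of [1], with $S_\Theta=I$ and each agent using its own projector.

**Algorithm P.** After (6), set
$$w_{k,n}=P_k\sum_\ell a_{\ell k}\psi_{\ell,n}+(I-P_k)\psi_{k,n}. \tag{7}$$

With $D=\mathrm{diag}\{P_k\}$ and $D_\perp=I-D$, this reads $w_n=C\psi_n$, where $C=I-D\mathcal L$. The *ideal algorithm* has $P_k=P$ for all $k$, and its quantities carry the superscript "id". By (2), and under (3),
$$\|C^{\rm id}\|\le1,\qquad \|C-C^{\rm id}\|\le2\epsilon. \tag{8}$$

### B. Transported combination

In (7), part of a neighbor's node-specific component is mistaken for a common one. Projecting at both ends of the link prevents this, but shrinks the common component at every iteration. We avoid both effects by using the alignment of vector diffusion maps [9].

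**Algorithm T.** Neighbors exchange their bases once and compute the unitary polar factor $O_{k\ell}$ of $\Theta_k^*\Theta_\ell$. After (6), set
$$w_{k,n}=\Theta_k\sum_\ell a_{\ell k}O_{k\ell}\,\Theta_\ell^*\psi_{\ell,n}+(I-P_k)\psi_{k,n}. \tag{9}$$

The polar factor is unique because $\vartheta<\pi/2$, and $O_{\ell k}=O_{k\ell}^*$. Each message has $M$ entries, and no network-wide agreement on a subspace is needed. Quantities of this algorithm carry the superscript "tr". If all the $P_k$ coincide, (9) equals (7).

## IV. Performance and convergence analyses

Define
$$v_n=w^o-w_n,\quad H_n=\mathrm{diag}\{x_{k,n}^*x_{k,n}\},\quad H=\mathrm{diag}\{R_k\},\quad T=I-\mu H.$$
With the appropriate matrix $C$, each algorithm satisfies
$$v_n=C(I-\mu H_n)v_{n-1}-\mu C\,\mathrm{col}\{x_{k,n}^*z_k(n)\}+(I-C)w^o. \tag{10}$$
Stability in the mean means $\rho(B)<1$, where $B=CT$. The steady-state mean-square deviation (MSD) is $\zeta=\|v\|_{\rm ss}^2$. For doubly stochastic $A$, this is the usual network average.

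**Lemma 1.** If $\rho(B)\ge1$, then $\zeta=\infty$ for every initial condition.

The lemmas are proved in the appendices.

### A. Mean weight behavior analysis

This subsection concerns Algorithm P.

#### 1) Worst-case networks

Let $t=|1-\mu(\alpha+\beta)/2|$ and $\delta=\mu(\beta-\alpha)/2$. For $0\le\phi<\pi/2$, let $r(\phi)$ be the larger root of
$$Q_\phi(\lambda)=\lambda^2-\big[t(1+\cos\phi)+2\delta\sin(\phi/2)\big]\lambda+(t^2-\delta^2)\cos\phi .$$
The roots are real, since the discriminant is at least $t^2(1-\cos\phi)^2+4\delta^2\cos\phi$. Note that $r(0)=t+\delta$.

**Theorem 1** (Exact worst-case convergence factor). Fix $L,M,\alpha,\beta,\mu$ and $\vartheta$. Over all networks, all covariances with $\alpha I\le R_k\le\beta I$, and all subspaces with disagreement at most $\vartheta$,
$$\max\rho(B)=\max_{0\le\phi\le\vartheta}r(\phi).$$
The maximum is attained with two agents.

*Proof.* We first reduce the upper bound to a problem in the plane. Let $Bv=\lambda v$ with $v\neq0$, and put $r=|\lambda|$. We may assume $r>t+\delta$. Set $\psi=Tv$ and
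$$v_\parallel=\|Dv\|,\quad v_\perp=\|D_\perp v\|,\quad \psi_\parallel=\|D\psi\|,\quad \psi_\perp=\|D_\perp\psi\|.$$
Since $D_\perp C=D_\perp$, we have $\psi_\perp=rv_\perp$. Since $\|\psi\|\le(t+\delta)\|v\|<r\|v\|$, it follows that $\psi_\parallel<rv_\parallel$.

Next, $\lambda Dv=D\mathcal A\psi$. Choose a unit vector $e$ in the range of $D$ with $\langle e,\mathcal A\psi\rangle=rv_\parallel$. Let $g$ be its image under the adjoint of $\mathcal A$, so that $\|g\|\le1$. For neighbors, $\|P_k(I-P_\ell)\|\le\sin\vartheta$. Hence (2) gives
$$\|D_\perp g\|\le\|D\mathcal AD_\perp\|\le\sin\vartheta.$$
Write $\|D_\perp g\|=\sin\phi_1$ with $\phi_1\le\vartheta$. Then $\|Dg\|\le\cos\phi_1$, and
$$rv_\parallel=\langle g,\psi\rangle\le\psi_\parallel\cos\phi_1+\psi_\perp\sin\phi_1 .$$
At angle zero the reverse inequality holds. By continuity, equality holds for some $\phi\in[0,\vartheta]$, and therefore
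$$r\binom{v_\parallel}{v_\perp}=C_\phi\binom{\psi_\parallel}{\psi_\perp},\qquad C_\phi=\begin{pmatrix}\cos\phi&\sin\phi\\0&1\end{pmatrix}.$$

The matrix $T$ is within $\delta$ of $tI$ or of $-tI$. Applying the triangle inequality in the ranges of $D$ and $D_\perp$ yields
$$(\psi_\parallel-tv_\parallel)^2+(\psi_\perp-tv_\perp)^2\le\delta^2(v_\parallel^2+v_\perp^2).$$
Any two plane vectors of equal length are related by a reflection. So there are a real $2\times2$ reflection $W$ and $\delta'\in[0,\delta]$ with
$$\binom{\psi_\parallel}{\psi_\perp}=(tI+\delta'W)\binom{v_\parallel}{v_\perp}.$$
Thus $r$ is an eigenvalue of $C_\phi(tI+\delta'W)$.

The determinant of this matrix is $(t^2-\delta'^2)\cos\phi$. Since $W$ is symmetric, traceless and orthogonal,
$$\mathrm{tr}(C_\phi W)\le\sqrt{(1-\cos\phi)^2+\sin^2\phi}=2\sin(\phi/2). \tag{11}$$
Its characteristic polynomial is therefore at least $Q_\phi$ on the positive axis. Hence $Q_\phi(r)\le0$, which gives $r\le r(\phi)$.

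For attainment, first take $L=2$, $M=1$, and two agents with $a_{12}=a_{21}=1$. Define the reflections
$$J=\begin{pmatrix}\cos\phi&\sin\phi\\ \sin\phi&-\cos\phi\end{pmatrix},\qquad W=\begin{pmatrix}-\sin\frac\phi2&\cos\frac\phi2\\ \cos\frac\phi2&\sin\frac\phi2\end{pmatrix}.$$
This $W$ gives equality in (11). Set
$$P_1=\mathrm{diag}\{1,0\},\quad P_2=JP_1J,\quad R_1=\tfrac{\alpha+\beta}2I\mp\tfrac{\beta-\alpha}2W,\quad R_2=JR_1J, \tag{12}$$
with the sign chosen so that $I-\mu R_1=\pm(tI+\delta W)$. The two subspaces form the angle $\phi$.

The space of vectors $\mathrm{col}\{f,Jf\}$ is invariant under $B$. On it, $B$ acts as
$$(P_1J+I-P_1)(I-\mu R_1)=\pm C_\phi(tI+\delta W),$$
which has the eigenvalue $\pm r(\phi)$. For general $L$ and $M$, append uncorrelated coordinates of variance $\alpha$ on which the agents agree. ∎

Call $\mu$ *safe* if $\rho(B)<1$ for every configuration in Theorem 1.

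**Corollary 1** (Minimum step-size). Let $\alpha<\beta$ and $\vartheta>0$. Safe step-sizes exist if and only if
$$\sin\vartheta<\frac{4\alpha\beta}{(\beta-\alpha)^2}. \tag{13}$$
They then form an interval containing $2/(\alpha+\beta)$, with left endpoint
$$\mu_{\min}=\max_{0\le\phi\le\vartheta}\frac{\sin\frac\phi2\,\big[(\beta-\alpha)-(\beta+\alpha)\sin\frac\phi2\big]}{\alpha\beta\cos\phi}>0. \tag{14}$$
As $\vartheta\to0$, $\mu_{\min}\sim\frac\vartheta2\big(\frac1\alpha-\frac1\beta\big)$.

*Proof.* By continuity of $r(\phi)$, a step-size is safe exactly when $0<\mu<2/\beta$ and $Q_\phi(1)>0$ for all $\phi\le\vartheta$. We have
$$Q_\phi(1)=(1-t)(1-\cos\phi)+[(1-t)^2-\delta^2]\cos\phi-2\delta\sin(\phi/2).$$

For $\mu\le2/(\alpha+\beta)$, this becomes
$$Q_\phi(1)/\mu=\mu\alpha\beta\cos\phi+(\alpha+\beta)\sin^2\tfrac\phi2-(\beta-\alpha)\sin\tfrac\phi2,$$
which increases with $\mu$ and gives (14).

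On $[2/(\alpha+\beta),2/\beta]$, both $1-t$ and $(1-t)^2-\delta^2=(2-\mu\alpha)(2-\mu\beta)$ decrease, while $\delta$ increases. So $Q_\phi(1)$ decreases there.

The safe set is thus an interval, and it is nonempty exactly when $2/(\alpha+\beta)$ is safe. At that step-size, $r(\phi)=\frac{\beta-\alpha}{\beta+\alpha}\sqrt{1+\sin\phi}$, which gives (13). ∎

For $\vartheta=0$, Theorem 1 returns the range $0<\mu<2/\beta$ of [1, Theorem 1], without requiring double stochasticity.

#### 2) A fixed network

We now show that instability needs no special construction. The tool is first-order perturbation of a semisimple eigenvalue [10], applied after a diagonal scaling of the kind used in [11].

**Lemma 2.** Let $X_0$ have a semisimple eigenvalue $1$ and all other eigenvalues in the open unit disk. Let the columns of $\mathcal R$ and the rows of $\mathcal F$ be bases of the right and left eigenspaces for $1$, with $\mathcal F\mathcal R=I$. If $h\downarrow0$ and $Z_h\to Z$, then
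$$\rho(X_0+hZ_h)=1+h\big(\max\mathrm{Re}\,\lambda+o(1)\big),$$
where $\lambda$ ranges over the eigenvalues of $\mathcal FZ\mathcal R$.

Define the $M\times M$ matrix $\Gamma$ and the number $\omega$ by
$$\Gamma=\sum_kp_kE_k^*\Big(\sum_\ell a_{\ell k}R_\ell^{21}-R_k^{21}\Big),\qquad \omega=\max_{\gamma\in\mathrm{spec}\,\Gamma}\big|\mathrm{Re}\sqrt{-\gamma}\big|.$$

**Theorem 2** (Generic instability). Fix a primitive $A$, the covariances, and a direction $E$.

1. As $\mu/\epsilon\to0$ and $\mu/\epsilon^3\to\infty$,
$$\rho(B)=1+(\omega+o(1))\sqrt{\epsilon\mu}. \tag{15}$$
2. If the $R_k^{21}$ are not all equal, then $\omega>0$ for almost every $E$. Whenever $\omega>0$, there is a constant $K$ such that $\rho(B)>1$ for
$$K\epsilon^3\le\mu\le\epsilon/K .$$
3. For every $E$, $\rho(B)<1$ when $0<2\epsilon/\alpha\le\mu\le1/\beta$.

*Proof.* Express the vector of agent $k$ in the basis $U_k[\Theta\ \Theta_\perp]$, and list all common coordinates first. By (4), $B$ is similar to
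$$\widehat B=\begin{pmatrix}A^\top\otimes I_M+O(\epsilon^2)&\epsilon Y+O(\epsilon^2)\\0&I\end{pmatrix}\big(I-\mu\widehat H+O(\epsilon\mu)\big). \tag{16}$$
Here $(Y\xi)_k=\sum_\ell a_{\ell k}(E_k-E_\ell)^*\xi_\ell$, and $\widehat H$ has the blocks $H^{ij}=\mathrm{diag}\{R_k^{ij}\}$.

Let $X_0=\mathrm{diag}\{A^\top\otimes I_M,I\}$. Lemma 2 applies with
$$\mathcal R(u,\xi)=(\mathbf 1\otimes u,\xi),\qquad \mathcal F(f,\xi)=\Big(\sum_kp_kf_k,\ \xi\Big).$$
Since $Ap=p$, we have $\sum_kp_k(Y\xi)_k=G\xi$.

Multiplying out (16),
$$\widehat B-X_0=\begin{pmatrix}O(\epsilon^2+\mu)&\epsilon Y+O(\epsilon^2+\mu)\\-\mu H^{21}+O(\epsilon\mu)&O(\mu)\end{pmatrix}.$$
Rescale the node-specific coordinates so that the upper right block is multiplied by $\sqrt{\mu/\epsilon}$ and the lower left block by its inverse. With $h=\sqrt{\epsilon\mu}$, the result is $X_0+hZ_h$, where
$$Z_h=\begin{pmatrix}0&Y\\-H^{21}&0\end{pmatrix}+O\Big(\sqrt{\epsilon^3/\mu}+\sqrt{\mu/\epsilon}+\epsilon\Big).$$
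The two limits in part 1 force $\epsilon\to0$, so the error term vanishes. The reduced matrix is
$$(u,\xi)\mapsto\big(G\xi,\ -\mathrm{col}\{R_k^{21}u\}\big).$$
Its nonzero eigenvalues are $\pm\sqrt{-\gamma}$, where $\gamma$ runs over the nonzero eigenvalues of $G\,\mathrm{col}\{R_k^{21}\}=\Gamma$. Lemma 2 gives (15).

If the $R_k^{21}$ are not all equal, some parenthesis in $\Gamma$ is nonzero. Then $\mathrm{Im}\,\mathrm{tr}\,\Gamma$ is a nonzero real-linear function of $E$. Outside its kernel, $\Gamma$ has a nonreal eigenvalue, so $\omega>0$. If no constant $K$ existed for such an $E$, a sequence of counterexamples with $K\to\infty$ would contradict (15).

Finally, (8) gives $\|B\|\le(1+2\epsilon)(1-\mu\alpha)<1$ in part 3. ∎

In this band, the growth rate $\sqrt{\epsilon\mu}$ exceeds the ideal convergence rate, which is of order $\mu$. The proof also gives three variants.

- **One inexact agent suffices**, provided its parenthesis in $\Gamma$ is nonzero.
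- **Real data.** If the $R_k^{21}$ are not all equal, then $\mathrm{tr}\,\Gamma<0$ for half of the real directions, and these have $\omega>0$.
- **Leakage does not help.** The leakage in Algorithm 2 of [1] only adds $\eta_2I$ to $H^{22}$. Parts 1 and 2 remain true for every fixed $\eta_2$.

#### 3) Immune input statistics

**Theorem 3** (Stability under every mismatch). Let $A$ be primitive and reversible, and fix the covariances and $M$. Then $\rho(B)<1$ for all rank-$M$ projectors $P_k$ and all $0<\mu<2/\beta$ if and only if one of the following holds:

- the $R_k$ are all equal;
- the $R_k$ are all multiples of the identity.

Otherwise, for a suitable $\Theta$, an arbitrarily small error at a single agent causes instability at some arbitrarily small step-size.

*Proof.* For $0<\mu<2/\beta$ we have $\|T\|<1$. If all the $R_k$ are scalar, then $T$ commutes with $D$. So $B$ is block triangular with respect to $D$ and $D_\perp$, and both diagonal blocks have norm at most $\|T\|$.

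If all the $R_k$ are equal, then $T$ commutes with $\mathcal L$, and $0\le\mathcal L\le2I$. Hence
$$\mathcal L^{1/2}B=(I-\mathcal L^{1/2}D\mathcal L^{1/2})\,T\mathcal L^{1/2},$$
where the first factor has norm at most one. Let $Bv=\lambda v$ with $v\ne0$. If $\mathcal L^{1/2}v\ne0$, this identity gives $|\lambda|\le\|T\|$. Otherwise $Bv=Tv$, and the same bound holds.

For the converse, put $F_k(\nu)=(\nu I+R_k^{22})^{-1}R_k^{21}$. Suppose that $F_k(\nu)$ is independent of $k$ for every $\Theta$ and every $\nu>0$. Expanding at $\nu=\infty$ shows that $R_k^{21}$ and $R_k^{22}R_k^{21}$ are independent of $k$.

The first fact says that $R_k-R_\ell$ preserves every $M$-dimensional subspace, so $R_k-R_\ell=c_{k\ell}I$. The second then gives $c_{k\ell}R_k^{21}=0$ for every $\Theta$. Either every $c_{k\ell}$ is zero, or one $R_k$ is scalar and hence all are.

Outside the two listed cases, we can therefore choose $\Theta$, $\nu>0$ and $u$ such that the vectors $\xi_k=-F_k(\nu)u$ are not all equal. By (5), there are $\tau>0$ and a direction with just one nonzero $E_k$ such that
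$$\tau G\xi=\nu u+\sum_kp_k(R_k^{11}u+R_k^{12}\xi_k).$$
Set $\mu=\epsilon/\tau$ in (16) and apply Lemma 2 with $h=\mu$. The reduced matrix is
$$(u,\xi)\mapsto\Big(\tau G\xi-\sum_kp_k(R_k^{11}u+R_k^{12}\xi_k),\ -\mathrm{col}\{R_k^{21}u+R_k^{22}\xi_k\}\Big).$$
It has the eigenvalue $\nu$ by construction. Thus $\rho(B)\ge1+\mu(\nu+o(1))$. ∎

Projecting at the sender instead of the receiver does not avoid these results. It replaces $C$ by $I-\mathcal LD$. The adjoint of this matrix has the form (7), with the reversed weights $a_{k\ell}p_\ell/p_k$. Since $T$ is self-adjoint, Theorems 1–3 apply with those weights.

### B. Mean-square error behavior analysis

Stability does not prevent a large bias. We measure the damage by running each algorithm and the ideal algorithm on the same data.

**Lemma 3.** Let $0<\mu\le1/\chi$.

1. Suppose $\|C\|\le1+\mu\alpha/4$ and $e_n=C(I-\mu H_n)e_{n-1}+g_n$. Suppose also that all terms are square-integrable and that $e_{n-1}$ is independent of $H_n$. Then $\|e\|_{\rm ss}\le4\|g\|_{\rm ss}/(\mu\alpha)$.
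2. The ideal algorithm satisfies $\zeta^{\rm id}\le\|w^o-\psi^{\rm id}\|_{\rm ss}^2\le\mu\chi\max_k\sigma_k^2/\alpha$.

**Theorem 4** (Error floor of Algorithm P). Fix the network, the data model, and a direction with $G\xi^o\ne0$. This holds for almost every $E$ unless all tasks coincide. There are $c,K>0$ such that, for all small $\epsilon$,
$$\zeta\ge c\Big(\mu+\frac{\epsilon^2}{(\epsilon+\mu)^2}\Big)\quad\text{for every }\mu>0, \tag{17}$$
and
$$\|w-w^{\rm id}\|_{\rm ss}\le K\epsilon/\mu\quad\text{for }8\epsilon/\alpha\le\mu\le1/\chi. \tag{18}$$
Consequently, $\inf_{\mu>0}\zeta$ is of exact order $\epsilon^{2/3}$.

*Proof.* For (17), assume $\zeta<\infty$. We bound the noise and the bias separately.

Multiply (10) by $D_\perp$ and use $D_\perp C=D_\perp$. The noise is orthogonal to the other terms, so
$$\mathbb E\|D_\perp v_n\|^2\ge\mathbb E\|D_\perp v_{n-1}\|^2-2\mu\beta\,\mathbb E\|v_{n-1}\|^2+\mu^2\alpha\min_k\sigma_k^2.$$
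The left side is bounded in $n$. Averaging over $n$ yields
$$\zeta\ge\mu\alpha\min_k\sigma_k^2/(2\beta). \tag{19}$$

The time averages of $\mathbb Ev_n$ have a limit point $v$ with $\|v\|^2\le\zeta$. By (10),
$$(I-C)w^o=(I-C)v+\mu CHv. \tag{20}$$
Let $\Phi f=\sum_kp_k\Theta^*f_k$. Then $\|\Phi\|\le1$ and $\Phi D^{\rm id}\mathcal L=0$. It follows that
$$\Phi(I-C)=\Phi(D-D^{\rm id})\mathcal L,$$
which has norm at most $2\epsilon$. Equations (1), (4) and (5) give $\Phi(I-C)w^o=-\epsilon G\xi^o+O(\epsilon^2)$. Applying $\Phi$ to (20) and using $\|C\|\le3$, we obtain
$$\epsilon\|G\xi^o\|-O(\epsilon^2)\le(2\epsilon+3\mu\beta)\|v\|.$$
Together with (19), this proves (17).

The difference $e_n=w_n-w_n^{\rm id}$ satisfies
$$e_n=C(I-\mu H_n)e_{n-1}+(C-C^{\rm id})\psi_n^{\rm id}.$$
Lemma 3 and (8) give (18).

Treating $\mu\ge\epsilon^{2/3}$ and $\mu<\epsilon^{2/3}$ separately in (17) gives $\zeta\ge c\epsilon^{2/3}/4$. The choice $\mu=\epsilon^{2/3}$ in (18), with Lemma 3, gives the matching upper bound. ∎

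**Theorem 5** (Performance of Algorithm T). For every irreducible $A$ and every disagreement $\vartheta<\pi/2$, Algorithm T is stable in the mean for $0<\mu<2/\beta$.

If $A$ is reversible, $\mu\le1/\chi$, and $\epsilon$ is below an absolute constant, then
$$\|w^{\rm tr}-w^{\rm id}\|_{\rm ss}\le K\big(\epsilon+\epsilon^2/\sqrt\mu\big). \tag{21}$$
The constant $K$ depends only on $\alpha$, $\chi$, $\max_k\sigma_k^2$ and $\max_k\|w_k^o\|$. It does not depend on the size or topology of the network.

*Proof.* By (2), $\|DC^{\rm tr}f\|\le\|Df\|$, while $D_\perp C^{\rm tr}=D_\perp$. Hence $\|C^{\rm tr}\|\le1$, which proves stability.

Now let $A$ be reversible. Then $\Lambda=I-C^{\rm tr}$ is self-adjoint and positive semidefinite. In the bases (3), equation (4) gives $O_{k\ell}=I+O(\epsilon^2)$. With $U=\mathrm{diag}\{U_k\}$, block $k$ of $(C^{\rm tr}U-UC^{\rm id})f$ equals
$$\Theta_k\sum_\ell a_{\ell k}(O_{k\ell}-I)\Theta^*f_\ell.$$
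By (2),
$$\|C^{\rm tr}U-UC^{\rm id}\|=O(\epsilon^2). \tag{22}$$

Used directly, (22) would give an error of order $\epsilon^2/\mu$. We improve on this by correcting its constant part. Let $\hat w=Uw^o$, so that $\Theta_k^*\hat w_k=u^o$ for every $k$. Since $\Lambda$ is self-adjoint and each $O_{k\ell}$ is unitary,
$$\langle\hat w,\Lambda\hat w\rangle=\tfrac12\sum_{k,\ell}p_ka_{\ell k}\|(I-O_{k\ell})u^o\|^2=O(\epsilon^4).$$
Define $q=-(\Lambda+\mu\alpha I)^{-1}\Lambda\hat w$. The scalar inequality $\lambda^2/(\lambda+\mu\alpha)^2\le\lambda/(4\mu\alpha)$, valid for $\lambda\ge0$, gives
$$\|q\|=O(\epsilon^2/\sqrt\mu),\qquad -\Lambda(\hat w+q)=\mu\alpha q. \tag{23}$$

Put $y_n=Uw_n^{\rm id}+q$, $e_n=w_n^{\rm tr}-y_n$, and $b_n=\mathrm{col}\{x_{k,n}^*d_k(n)\}$. Direct substitution gives
$$(I-\mu H_n)y_{n-1}+\mu b_n=U\psi_n^{\rm id}+q+\mu f_n,$$
where
$$f_n=(I-U)(b_n-H_nw_{n-1}^{\rm id})-H_n(y_{n-1}-w_{n-1}^{\rm id}).$$
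Assumption 1 and Lemma 3 imply $\|f\|_{\rm ss}=O(\epsilon+\|q\|)$.

Using $C^{\rm id}w^o=w^o$ and (23), we get $e_n=C^{\rm tr}(I-\mu H_n)e_{n-1}+g_n$ with
$$g_n=\mu C^{\rm tr}f_n+\mu\alpha q+(C^{\rm tr}U-UC^{\rm id})(\psi_n^{\rm id}-w^o).$$
By (22) and Lemma 3, the last term has steady-state norm $O(\epsilon^2\sqrt\mu)$. Thus $\|g\|_{\rm ss}=O(\mu\epsilon+\epsilon^2\sqrt\mu)$, and Lemma 3 gives $\|e\|_{\rm ss}=O(\epsilon+\epsilon^2/\sqrt\mu)$. The identity
$$w_n^{\rm tr}-w_n^{\rm id}=e_n+(U-I)w_n^{\rm id}+q$$
completes the proof. ∎

**Corollary 2** (Steady-state MSD). Under the hypotheses of Theorems 4 and 5, let $\epsilon,\mu\to0$.

- For Algorithm P, $\zeta/\zeta^{\rm id}\to1$ if $\mu/\epsilon^{2/3}\to\infty$, and $\zeta/\zeta^{\rm id}\to\infty$ if $\mu/\epsilon^{2/3}\to0$.
- For Algorithm T, $\zeta^{\rm tr}/\zeta^{\rm id}\to1$ if $\mu/\epsilon^2\to\infty$, and $\zeta^{\rm tr}=O(\epsilon^2)$ at $\mu=\epsilon^2$.

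*Proof.* The bound (19) also holds for the ideal algorithm. With Lemma 3, it shows that $\zeta^{\rm id}$ is of exact order $\mu$. Now apply (17), (18), (21) and the triangle inequality. ∎

The order $\epsilon^2$ for Algorithm T cannot be lowered in general. If all agents use the same inexact subspace, the two algorithms coincide. Equation (20) then gives $\sqrt\zeta\ge\|D\mathcal Lw^o\|/(2+\mu\beta)$, which is generically of order $\epsilon$.

## V. Examples

Both examples are analytical.

### A. Target localization

The localization experiment in [1] has $L=3$, $M=2$ and $\mu=0.1$. Its regressors have second-moment matrices with eigenvalues close to $1$, $0.01$ and $0.01$. The matrices (12), with one appended common coordinate, have exactly these eigenvalues when $\alpha=0.01$ and $\beta=1$.

For these values, Corollary 1 shows that $\mu=0.1$ ceases to be safe at a disagreement of about $0.116^\circ$. No step-size is safe beyond about $2.34^\circ$.

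Zero self-weights are not needed for instability. Take (12) with the uniform weights $a_{\ell k}=1/2$ and $\mu\le2/(\alpha+\beta)$. On the same invariant space, $B$ acts as $\frac12(I+C_\phi)(tI+\delta W)$. With $s=\sin(\phi/2)$, its characteristic polynomial at $1$ equals
$$\tfrac\mu2\big[2\mu\alpha\beta(1-s^2)+(\alpha+\beta)s^2-(\beta-\alpha)s\big].$$
For $\phi=0.25^\circ$, this is negative for every $\mu\le0.107$. A quarter of a degree therefore makes this network diverge at the step-size used in [1], and at every smaller one.

### B. Sharpness of the lower end of the unstable band

Take $N=L=2$, $M=1$, $\Theta=(1,0)^\top$, $\Theta_\perp=(0,1)^\top$, $a_{\ell k}=1/2$, and
$$R_1=\begin{pmatrix}2&1\\1&2\end{pmatrix},\qquad R_2=I.$$
Then $\Gamma=(E_2-E_1)^*/4$. Let $\mu=m\epsilon^3$ with $m>0$ fixed.

In (16), the node-specific coordinate of agent 2 evolves autonomously with factor $1-\mu$, so it can be deleted. Apply the scaling from Theorem 2 to the remaining three coordinates. The $\epsilon^2$ term of the upper left block now survives in the limit. Since
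$$2\,\mathrm{Re}\,\Theta_1^*\Theta_2=2-\epsilon^2|E_1-E_2|^2+O(\epsilon^3),$$
the reduced matrix has characteristic polynomial
$$\lambda^2+4|\Gamma|^2m^{-1/2}\lambda+\Gamma .$$
If $\mathrm{Re}\,\Gamma>0$ and $m$ is small, both roots have negative real part. By Lemma 2, the network is then stable for small $\epsilon$.

This occurs on an open set of directions. The exponent $3$ in Theorem 2 is therefore sharp, as is the exponent $1$ by part 3 of that theorem.

## VI. Conclusion and perspectives

Diffusion in a common latent subspace is fragile when agents disagree about that subspace. The disagreement feeds node-specific components into the common estimate at a rate that does not shrink with the step-size. This produces a minimum safe step-size, generic divergence, and an MSD floor of order $\epsilon^{2/3}$. Aligning the bases along each link removes the first-order feedback and restores the usual stability range.

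The analysis assumes fixed subspace estimates, and the bound (21) assumes reversible weights. Subspaces that are re-estimated during adaptation, and the sharp error of Algorithm T on nonreversible networks, remain open.

## Appendix A. Proof of Lemma 1

Let $f^*B=\lambda f^*$ with $f\ne0$ and $|\lambda|\ge1$. Then $f^*C\ne0$. By (10), $f^*v_n$ is the sum of $\lambda f^*v_{n-1}$, a constant, and a martingale difference.

The measurement noise is orthogonal to the rest of this martingale difference. It contributes the variance
$$c_0=\mu^2f^*C\,\mathrm{diag}\{\sigma_k^2R_k\}\,C^*f>0,$$
where the asterisk is the ordinary conjugate transpose. Therefore
$$\mathrm{var}(f^*v_n)\ge|\lambda|^2\,\mathrm{var}(f^*v_{n-1})+c_0,$$
and this variance diverges. ∎

## Appendix B. Proof of Lemma 2

Choose a basis in which $X_0=\mathrm{diag}\{I,X_1\}$ with $\rho(X_1)<1$, and $Z^{11}=\mathcal FZ\mathcal R$. Let $d$ be the size of the identity block. Locally uniformly in $\lambda$,
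$$h^{-d}\det\big(X_0+hZ_h-(1+h\lambda)I\big)\longrightarrow\det(Z^{11}-\lambda I)\det(X_1-I).$$
By Hurwitz's theorem, $d$ eigenvalues of $X_0+hZ_h$ have the form $1+h(\lambda_i+o(1))$, where the $\lambda_i$ are the eigenvalues of $Z^{11}$. The remaining eigenvalues converge to those of $X_1$. Taking moduli proves the claim. ∎

## Appendix C. Proof of Lemma 3

For a deterministic block vector $e$ and $\mu\le1/\chi$, Assumption 1 gives
$$\mathbb E\|(I-\mu H_n)e\|^2\le\|e\|^2-\mu(2-\mu\chi)\langle e,He\rangle\le(1-\mu\alpha)\|e\|^2 .$$
Since $(1+\mu\alpha/4)\sqrt{1-\mu\alpha}\le1-\mu\alpha/4$, Minkowski's inequality proves part 1.

For part 2, note that $(\mathrm{tr}\,R_k)^2\le\mathbb E\|x_{k,n}\|^4\le\chi\,\mathrm{tr}\,R_k$, so $\mathrm{tr}\,R_k\le\chi$. Also $v_n^{\rm id}=C^{\rm id}(w^o-\psi_n^{\rm id})$ and $\|C^{\rm id}\|\le1$. Orthogonality of the noise then gives
$$\mathbb E\|w^o-\psi_n^{\rm id}\|^2\le(1-\mu\alpha)\,\mathbb E\|w^o-\psi_{n-1}^{\rm id}\|^2+\mu^2\chi\max_k\sigma_k^2 .$$
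Iterating proves the bound. ∎

## References

[1] J. Chen, C. Richard, and A. H. Sayed, "Multitask diffusion adaptation over networks with common latent representations," arXiv:1702.03614, 2017.

[2] A. H. Sayed, "Adaptation, learning, and optimization over networks," *Found. Trends Mach. Learn.*, vol. 7, 2014.

[3] J. Plata-Chaves, N. Bogdanović, and K. Berberidis, "Distributed diffusion-based LMS for node-specific adaptive parameter estimation," *IEEE Trans. Signal Process.*, vol. 63, 2015.

[4] R. Nassif, S. Vlaski, and A. H. Sayed, "Adaptation and learning over networks under subspace constraints, Part I: Stability analysis," arXiv:1905.08750, 2019.

[5] S. Wadehra, R. Nassif, and S. Vlaski, "Exact subspace diffusion for decentralized multitask learning," arXiv:2304.07358, 2023.

[6] Z. Wan and S. Vlaski, "Decentralized multitask learning over learned task graphs," arXiv:2608.26989, 2026.

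[7] S. Mou, J. Liu, and A. S. Morse, "A distributed algorithm for solving a linear algebraic equation," arXiv:1503.00808, 2015.

[8] S. Mou, M.-A. Belabbas, A. S. Morse, Z. Sun, and B. D. O. Anderson, "Undirected rigid formations are problematic," *IEEE Trans. Autom. Control*, vol. 61, 2016.

[9] A. Singer and H.-T. Wu, "Vector diffusion maps and the connection Laplacian," *Comm. Pure Appl. Math.*, vol. 65, 2012.

[10] T. Kato, *Perturbation Theory for Linear Operators*, Springer, 1966.

[11] J. Moro, J. V. Burke, and M. L. Overton, "On the Lidskii–Vishik–Lyusternik perturbation theory for eigenvalues of matrices with arbitrary Jordan structure," *SIAM J. Matrix Anal. Appl.*, vol. 18, 1997.
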